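# Self-Stabilization of Online Linear Discriminant Analysis for Small, Nearly Orthogonal Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The online LDA algorithm of Hiraoka et al. is analyzed without regularization when the within-class covariance is singular. We assume $M$ classes of equal size, $M-1$ features, a start near the origin, and a new random order of the samples in each epoch. The samples must satisfy conditions of near orthogonality and nondegeneracy, which hold with high probability for spherical Gaussian data in high dimension. The underlying matrix dynamics then diverges exponentially. The algorithm with a small constant learning coefficient $\eta$ behaves differently. With high probability it stops growing at size $\eta^{-1/2}$ and, for exponentially many steps, approximates the maximal data piling classifier.

## 1 Introduction

Hiraoka et al. [1] studied an online algorithm for linear discriminant analysis (LDA) through a potential flow. They remarked that the discriminant matrix can diverge when the sample size is small, and recommended regularizing the within-class covariance. We ask whether the unregularized algorithm really shares the divergence of its flow, and what it learns if it does not.

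We answer this for samples with the nearly orthogonal geometry typical of high dimension [2]. Under the assumptions of Section 2, the flow diverges and, if the between-class covariance has a spectral gap, one feature overwhelms the others. In the algorithm, all features stop at nearly the same size. The class means form an almost regular simplex, and the learned rule is close to maximal data piling [3], a version of null-space LDA [4].

The mechanism is related to the edge of stability of gradient descent [5]. Damian et al. [6] explained that phenomenon by self-stabilization. Their theorem assumes one unstable eigenvalue and a lower bound on the oscillation, and it covers a limited time. Central flows [7] model several unstable directions and have a perturbative derivation [8]. Convergence is proved near flat minima with a simple top eigenvalue [9]. These works concern full-batch descent. Here the samples arrive one at a time, the potential has no maximum, and many directions become critical together. We follow the trajectory from its start, assume nothing about the oscillation, and add no noise.

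## 2 Online LDA with a Small Sample

### 2.1 The flow and the algorithm

Let $x_1,\dots,x_n\in\mathbb R^N$ be divided into $M\ge2$ classes of equal size at least two. Let $\bar x$ be the overall mean, $\bar x^k$ the mean of class $k$, and $v^k=\bar x^k-\bar x$. Let $w_i$ be $x_i$ minus its class mean, and put
$$B=\frac1M\sum_k v^kv^{kT},\qquad W=\frac1n\sum_i w_iw_i^T .$$
The discriminant matrix $A$ is $N\times L$ with $L=M-1$. Write $J_B=A^TBA$ and $J_W=A^TWA$. The flow of [1] is
$$\frac{dA}{d\tau}=BA-\tfrac12BAJ_W-\tfrac12WAJ_B. \tag{1}$$
We write $|\cdot|$ for the Frobenius norm. Solutions exist for all $\tau\ge0$, since $d|A|^2/d\tau\le2\operatorname{Tr}J_B$.

The algorithm receives one sample at each step $t$. Each *epoch* of $n$ steps presents all samples in an independent, uniformly random order. Let $B(t)$ be $B$ computed from the running means, and let $w(t)$ be the current sample minus the running mean of its class. Before a class has appeared, its running mean is an arbitrary fixed vector. With $A=A(t-1)$, $w=w(t)$ and $z=A^Tw$, equations (3)–(8) of [1] read
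$$A(t)=A+\eta\Big(B(t)A-\tfrac12B(t)Azz^T-\tfrac12wz^TA^TB(t)A\Big). \tag{2}$$

Both (1) and (2) start from $A(0)=\sigma A_0$, where $\sigma>0$ is small and $A_0^TBA_0$ is nonsingular. We choose units so that $\operatorname{Tr}W=1$.

### 2.2 Regular samples

For $\Lambda\ge1$ and $\delta>0$, we call the data *$(\Lambda,\delta)$-regular* if the following conditions hold. Here $v$ ranges over the unit vectors in the range of $B$.

- **(a)** $\operatorname{rank}B=L$, and the nonzero eigenvalues of $B$ and $W$ lie in $[1/\Lambda,\Lambda]$.
- **(b)** $\big||w_i|^2-1\big|\le\delta$ and $|w_i^Tv|\le\delta$. Also $|w_i^Tw_j|\le\delta$ for samples of different classes.
- **(c)** $\max_i(w_i^Tv)^2-\min_i(w_i^Tv)^2\ge\delta^2/\Lambda$.

Condition (c) excludes exact symmetry. For instance, if $WB=0$, $WA(0)=0$ and exact means are used, then $z=0$ and $A(t)=(I+\eta B)^tA(0)$ for every order.

**Proposition 1** *Fix $n$, $M$ and $\beta>0$. Draw the samples independently, with law $\mathcal N(\mu_k,I_N)$ in class $k$, where $|\mu_k|=O(\sqrt N)$. There are $\Lambda$ and $C$ such that, for all large $N$, the normalized data are $(\Lambda,CN^{-1/2})$-regular with probability at least $1-\beta$.*

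*Proof.* Before normalization, the Gram matrices of the $w_i/\sqrt N$ and of the $v^k/\sqrt N$ are within $O_P(N^{-1/2})$ of their expectations. The first expectation is the projection which centers each class. The second is bounded, and is at least $(M/n)I$ on vectors with zero sum. This gives (a) and the parts of (b) which do not involve $v$.

The $w_i$ are independent of the class means. Hence their coordinates in an orthonormal basis of $\operatorname{range}B$ form an $n\times L$ class-centered Gaussian matrix, whose law does not depend on $N$. Almost surely it has rank $L$. Its range is a uniformly random subspace of a space of dimension $n-M>L$, so almost surely it contains no vector with all entries $\pm1$. By compactness, the unnormalized left side of (c) has a positive minimum over $v$. Normalization divides the $w_i$ by a quantity of order $\sqrt N$, which gives the remaining bounds. ∎

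## 3 Divergence and Stabilization

**Theorem 1** *Given $n$ and $\Lambda$, there is $\delta_0>0$ with the following property. Fix $(\Lambda,\delta)$-regular data with $\delta\le\delta_0$, fix $A_0$, and take $\sigma$ sufficiently small. Along the flow (1), every eigenvalue of $J_B$ tends to infinity exponentially. If $L\ge2$ and the two largest eigenvalues of $B$ differ by at least $1/\Lambda$, the ratio of the second eigenvalue of $J_B$ to the first tends to zero exponentially.*

Let $P$ be the orthogonal projection onto $\ker W$. Let $A_*$ be an $N\times L$ matrix for which $A_*A_*^T$ is the pseudoinverse of $PBP$.

**Theorem 2** *Given $n$, $\Lambda$ and $\varepsilon\in(0,1)$, there are $\delta_0,\gamma,C>0$ with the following property. Fix $(\Lambda,\delta)$-regular data with $\delta\le\delta_0$ and fix $A_0$. Take $\sigma$ sufficiently small, and then $\eta$ sufficiently small. With probability at least $1-e^{-\gamma/\eta}$, the algorithm (2) satisfies*
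$$\min_{U^TU=I}\Big|\frac{\sqrt\eta}{2}A(t)-A_*U\Big|\le\varepsilon\qquad\text{for all }\ \frac C\eta\log\frac1\eta\le t\le e^{\gamma/\eta}. \tag{3}$$
*On the same event, the average of $|z|^2$ over the $\lceil1/\eta\rceil$ steps following any such $t$ is within $\varepsilon$ of $2L$.*

Thus $J_B$ is close to $(4/\eta)I$, whatever the shape of the class means. The within-class scatter of the features neither vanishes nor grows. Its time average is about twice the value $\operatorname{Tr}J_W=L$ taken at the true solutions in [1].

**Corollary 1** *The matrix $A_*$ maps each training class to a point, and these points form a regular simplex. Let $g_k$ be the affine function of smallest gradient which equals the indicator of class $k$ on the training set. Under (3), the nearest-mean rule with features $A(t)^Tx$ selects $\arg\max_kg_k(x)$ whenever the two largest values $g_k(x)$ differ by more than $C\varepsilon(1+|x-\bar x|)$, where $C=C(n,\Lambda)$.*

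The threshold $4/\eta$ comes from the last term of (2), which multiplies the component of $A$ along $w$ by about $I-\frac\eta2J_B$. Beyond the threshold this component grows, and the term containing $zz^T$ pushes $J_B$ back. Section 4 shows that every feature moves toward the threshold. Section 5 shows that reshuffling starts the feedback before a large overshoot can occur.

## 4 Motion toward the Threshold

### 4.1 Coordinates

We choose a small number $r$, then $\delta\le r^4$, then $\sigma$, and finally $\eta\le r^5$. Each is sufficiently small in terms of the preceding choices. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $\Lambda$. The symbol $o(1)$ denotes a quantity which tends to zero uniformly as $r\to0$.

Write $B=HH^T$ with $H$ of size $N\times L$. Put $H_0=PH$, $H_1=H-H_0$ and $\Gamma=H_0^TH_0$. By (a) and (b), $H_1=O(\delta)$, and the eigenvalues of $\Gamma$ are the nonzero eigenvalues of $B$ up to $O(\delta^2)$. We may take $A_*=H_0\Gamma^{-1}$. Define
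$$X=\sqrt{\eta/2}\,A,\quad Y=H_0^TX,\quad V=(I-P)X,\quad S=YY^T,\quad E=VY^{-1},$$
$$\zeta=V^Tw,\quad e=E^Tw,\quad f=Se,\quad T=I+H_1^TE .$$
Here $w$ is the vector used in the next step. A superscript $+$ denotes the value after that step, and $\Delta$ the increment.

We consider only $t\ge1/\eta$ in Sections 4 and 5. Then $B(t)=B+O(\eta)$, and $w=w_i+O(\eta)$ lies in $\operatorname{range}W$. After the first epoch, the component of $A$ orthogonal to the centered data is constant and has no effect. The remaining component of $X$ is $(A_*+E)Y$, and $H^T(A_*+E)=T$. Equation (2) becomes
$$X^+=X+B(t+1)X(\eta I-\zeta\zeta^T)-w\zeta^TX^TB(t+1)X. \tag{4}$$
With $D=\eta I-fe^T$, this gives
$$Y^+=RY,\qquad R=I+G_1D,\qquad E^+R=E-wf^TG_2+G_3D, \tag{5}$$
where $G_1=\Gamma T+O(\eta)$, $G_2=T^TT+O(\eta)$ and $G_3=H_1T+O(\eta)$ for bounded $E$.

Call an interval $[a,b)$ *admissible* if $Y$ is invertible, $|E|\le r$ and $S\preceq3I$ throughout it. Sums without limits run over this interval. On it, $e,f,V=O(r)$ and $R=I+O(r^2)$, so $Y(b)$ is invertible and $E(b)=O(r)$. Also $|\zeta|^2=e^Tf$ and $|f|^2\le3|\zeta|^2$.

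We have $|\Delta V|\le C(|\zeta|+\eta)$ and $\sum_i|V^Tw_i|^2\ge c|V|^2$. Therefore, on each complete epoch, $|V|^2$ is at most a constant times the sum of $|\zeta|^2+\eta^2$ over that epoch. Allowing for incomplete epochs at the ends,
$$\sum|V|^2\le C\Big(r^2+\sum(|\zeta|^2+\eta^2)\Big). \tag{6}$$

### 4.2 Summation by parts

The eigenvalues of $S$ may differ by powers of $\eta$. Thus $e$ need not be $O(|f|)$, and errors which are linear in $f$ must be summed with cancellation. We do this by eliminating the scales one at a time, starting with the fastest.

**Lemma 1** *Write $\xi=(u_1,\dots,u_L,y)$, with vector components, and let $\mathcal Y$ be a compact set of values of $y$. Let $F_1,\dots,F_L$ be smooth matrix functions near $\{0\}\times\mathcal Y$. On this set, suppose the $u_i$-block of $F_j$ is $-I$ for $i=j$ and zero otherwise. Then there are a smooth map $\pi$ with $\pi(0,y)=y$ and a constant $C$ with the following property. If $\xi,\xi^+$ are sufficiently near $\{0\}\times\mathcal Y$, $q\le1$, and*
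$$\Big|\xi^+-\xi-\sum_jF_j(\xi)\theta_j\Big|\le q,\qquad|\theta_j|^2\le q,\qquad|u_i||\theta_j|\le q\quad(i\le j),$$
*then $|\pi(\xi^+)-\pi(\xi)|\le Cq$.*

*Proof.* We use induction on $L$. For $L=0$, take $\pi(y)=y$. Otherwise let $F_{11}$ be the $u_1$-block of $F_1$, and put $p(\xi)=\xi-F_1F_{11}^{-1}u_1$. This is a retraction onto $\{u_1=0\}$, with $p(\xi)=\xi+O(|u_1|)$ and $(dp)F_1=O(|u_1|)$.

For $j\ge2$, let $\hat F_j$ be the restriction of $(dp)F_j$ to $\{u_1=0\}$. It equals $F_j$ on $\{0\}\times\mathcal Y$, and $(dp)F_j=\hat F_j\circ p+O(|u_1|)$. Taylor's formula gives
$$p(\xi^+)-p(\xi)=\sum_{j\ge2}\hat F_j(p(\xi))\theta_j+O(q).$$
The $u_i$-component of $p(\xi)$ is $O(|u_i|+|u_1|)$. Hence the hypotheses hold for $L-1$ blocks with $Cq$ in place of $q$. We may assume $Cq\le1$, since otherwise the conclusion is trivial. Compose the map for $L-1$ blocks with $p$. ∎

Put $\Phi(t)=Y(t)Y(a)^{-1}$.

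**Lemma 2** *Let $\Omega$ be a fixed matrix polynomial in the entries of $E,H_1,\Gamma,\Phi$, whose monomials have degree at least $d$ in $(E,H_1)$. Let $[a,b)$ be admissible. If $\Omega$ involves $\Phi$, assume $|\Phi-I|\le1$ there. Then*
$$\Big|\sum w^T\Omega f\Big|\le Cr^{d-1}\Big(r^2+\sum(|\zeta|^2+r^2\eta)\Big).$$

*Proof.* We use coordinates in $\operatorname{range}W$, whose dimension is at most $n$. Fix $a'\in[a,b)$ and write $S(a')=U\operatorname{diag}(s_j)U^T$ with $U$ orthogonal and $s_1\ge\dots\ge s_L$. For a large constant $C_1$, put
$$\rho=C_1r,\qquad Z=YY(a')^{-1}U,\qquad u=EZ/\rho,\qquad\theta_j=s_jww^Tu_j,$$
where $u_j,\theta_j$ are the columns of $u,\theta$. Then $wf^T=\rho\theta Z^T$ and $\sum_js_j|u_j|^2=|V|^2/\rho^2$. Let $\chi$ be the partial sum of $\rho^{-d-1}w^T\Omega f$ from $a'$. While $Z$ is near an orthogonal matrix, (5) gives
$$\Delta u=-\theta Z^TT^TTZ-\rho H_1TZ\theta^Tu+O(\eta),$$
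$$\Delta Z=-\rho^2\Gamma TZ\theta^Tu+O(\eta),\qquad\Delta\chi=\langle\rho^{-d}\Omega,\theta Z^T\rangle .$$

Take $y=(Z,\chi,\rho,H_1/\rho,\Gamma,U^T\Phi(a'))$. The last four components are constant, and the last is omitted if $\Omega$ does not involve $\Phi$. Since $E=\rho uZ^{-1}$, the coefficients of $\theta$ are smooth in $(u,y)$, also at $\rho=0$. Let $\mathcal Y$ be the set where $Z$ is orthogonal, the next three components vanish, and the last two lie in their compact ranges. On $\{0\}\times\mathcal Y$, the linear term of $\Delta u$ is $-\theta$. For $i\le j$,
$$|u_i||\theta_j|\le C(s_i|u_i|^2+s_j|u_j|^2),\qquad|\theta_j|^2\le Cs_j|u_j|^2 .$$
So Lemma 1 applies with $q=C(|V|^2/\rho^2+\eta)$, and its constants do not depend on $C_1$.

Since $u=O(1/C_1)$, we obtain $|y-y(a')|\le C(1/C_1+\sum q)$, summed from $a'$, while $(u,y)$ stays in the neighborhood of Lemma 1. One step moves $(u,y)$ by $O(1/C_1)$. Choose $c_1$ small, then $C_1$ large. By induction, $(u,y)$ stays in the neighborhood and $|\chi|\le1$ as long as this sum of $q$ is at most $c_1$. Each single $q$ is at most $c_1/2$.

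We can thus cut $[a,b)$ into at most $1+2\sum q/c_1$ such pieces. Each contributes at most $\rho^{d+1}$. Now use (6). ∎

### 4.3 An energy inequality

Write $\simeq$ for equality up to terms whose sum over an admissible interval is $O\big(r^4+\sum(r^2|\zeta|^2+r^4\eta)\big)$. This includes terms of size $O(r^2|f|^2+r^4\eta)$ and the terms of Lemma 2 with $d=3$. Let $\mathcal LZ=\Gamma Z+Z\Gamma$.

**Lemma 3** *On an admissible interval,*
$$\Delta S=\mathcal L(\eta S-ff^T)+O(r^2|f|^2+r^4\eta|S|), \tag{7}$$
$$\Delta|E|^2\simeq|f|^2-2e^Tf-2\eta\operatorname{Tr}(E\Gamma E^T). \tag{8}$$
*While $|\Phi-I|\le1$, we also have*
$$\Delta\big[\Phi^T(\Gamma^{-1}-E^TE)\Phi\big]\simeq\Phi^T(2\eta I-ff^T)\Phi. \tag{9}$$

The matrix in (9) is the balancedness invariant of two-layer linear networks [10], written in our coordinates. Its drift under central flows is studied in [11].

*Proof.* For (7), expand $S^+=RSR^T$ using $G_1=\Gamma+O(r^4)$ and
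$$DS=\eta S-ff^T,\qquad DSD^T=\eta^2S-(2\eta-e^Tf)ff^T .$$

Next, $\Delta E=-wf^TG_2+(G_3-E^+G_1)D=O(|f|+r\eta)$. Replace $E^+$ by $E$ and use $\eta|f|\le r|f|^2+r^4\eta$. This gives
$$\Delta E=-wf^T-\eta E\Gamma-\big[wf^T(T^TT-I)+(H_1-E\Gamma)Tfe^T\big]+O(r|f|^2+r^4\eta).$$
The inner product of the bracket with $E$ is covered by Lemma 2 with $d=3$. Moreover $|\Delta E|^2\simeq|f|^2$ by (b). This proves (8).

Finally, put $Q=E^+R-E$. The left side of (9) is
$$\Phi^T\big[R^T\Gamma^{-1}R-\Gamma^{-1}-E^TQ-Q^TE-Q^TQ\big]\Phi .$$
Up to $O(r^2|f|^2+r^4\eta)$, we have
$$R^T\Gamma^{-1}R-\Gamma^{-1}=2\eta I-Tfe^T-ef^TT^T,$$
$$E^TQ=-ef^TT^TT-E^TH_1Tfe^T,\qquad Q^TQ=ff^T .$$
The terms $fe^T$ and $ef^T$ cancel. Lemma 2 with $d=3$ applies to each entry of the remaining terms linear in $f$. ∎

A consequence of (7) is
$$\Delta\operatorname{Tr}(\Gamma^{-1}S)=(2+O(r^2))\,\eta\operatorname{Tr}S-(2+O(r^2))|f|^2. \tag{10}$$

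Give the symmetric matrices the norm $|Z|_*^2=\langle Z,\mathcal L^{-1}Z\rangle$. Put $\alpha=r^{3/2}$, and let $\hat S$ be the nearest point to $S$ in $\{Z\preceq(2-\alpha)I\}$ for this norm. Define
$$\Psi=\tfrac12|S-\hat S|_*^2,\qquad\mathcal E=2|E|^2+\Psi,$$
with $\mathcal E=\infty$ if $Y$ is singular. If $\mathcal E\le r^2$, then $|E|\le r$ and $S\preceq(2+C_2r)I$ for a constant $C_2$.

Since $\Psi^+\le\frac12|S^+-\hat S|_*^2$, (7) gives
$$\Delta\Psi\le f^T\big((2-\alpha)I-S\big)f+C\eta\sqrt\Psi+O(r^2|f|^2+r^4\eta).$$
Add twice (8). The quadratic terms combine to $-e^TS[(S-2I)^2+\alpha S]e$. This is at most $-\alpha|\zeta|^2$, because $(s-2)^2+\alpha s\ge\alpha$ for $s\ge0$. As $r^2=o(\alpha)$, every admissible interval satisfies
$$\mathcal E(b)-\mathcal E(a)\le Cr^4+\sum\Big(-\frac\alpha2|\zeta|^2-c\eta|E|^2+C\eta\sqrt\Psi+Cr^4\eta\Big). \tag{11}$$

### 4.4 Growth of the weakest feature

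Let $\ell=\log\big(2\operatorname{Tr}(\Gamma S^{-1})/\operatorname{Tr}\Gamma\big)$. It vanishes at $S=2I$.

**Lemma 4** *There are constants $\tau_0,c_0>0$ such that, if $\mathcal E\le r^2$ on $[a,b)$ and $\eta(b-a)\le\tau_0$, then*
$$\ell(b)\le\max\{\ell(a)-c_0\eta(b-a),\,0\}+o(1).$$

*Proof.* We take $\tau_0\le1$. By (10), $\sum|f|^2=O(1)$. By (8), on $[a,b)$ and on each subinterval,
$$\sum(2|\zeta|^2-|f|^2)=\sum e^TS(2I-S)e=O(r^2)\Big(1+\sum|\zeta|^2\Big). \tag{12}$$
Hence $\sum|\zeta|^2=O(1)$. For $\tilde S=(2+C_2r)I-S\succeq0$, it follows that
$$\sum f^T\tilde Sf\le3\sum e^TS\tilde Se=O(r). \tag{13}$$

We next prove equicontinuity. On a subinterval $[a',b')$, (7) gives
$$\Delta\tfrac12|S-S(a')|_*^2\le C\eta|S-S(a')|+f^T\tilde Sf+O(r^2|f|^2+r^4\eta).$$
Sum this, use (13), and take the maximum over the subinterval. We get $|S(b')-S(a')|\le C\eta(b'-a')+o(1)$. By (10) and (12), the sums of $|f|^2$ and $|\zeta|^2$ over $[a',b')$ obey the same bound.

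While $|\Phi-I|\le1$, we have $\Delta\Phi=\eta\Gamma\Phi-\Gamma Tfe^T\Phi+O(r^2\eta)$. Lemma 2 with $d=1$ applies on $[a',b')$, as its proof uses only that $\Phi$ is bounded. It yields
$$\Big|\Phi(b')-\Phi(a')-\eta\sum_{[a',b')}\Gamma\Phi\Big|\le C\Big(r^2+\sum_{[a',b')}|\zeta|^2\Big). \tag{14}$$
Thus the increments of $\Phi$ are also at most $C\eta(b'-a')+o(1)$. For small $\tau_0$, induction gives $|\Phi-I|\le1/2$ throughout.

Suppose the lemma fails along a sequence with $r\to0$, and put $\tau=\eta(t-a)$. Along a subsequence, $\Gamma$ and $\eta(b-a)$ converge, and $S$, $\Phi$ and the partial sums of $ff^T$ converge uniformly to Lipschitz functions of $\tau$. Let $\Sigma\succeq0$ be the derivative of the last limit. By (7) and (13), almost everywhere,
$$\dot S=\mathcal L(S-\Sigma),\qquad S\preceq2I,\qquad\langle2I-S,\Sigma\rangle=0 .$$
This system has the form of a central flow [7].

Let $\Pi$ be the projection onto $\ker(2I-S)$, so that $\Sigma=\Pi\Sigma\Pi$. For $x$ in this kernel, $x^TSx$ is at a maximum in time, so $\Pi\dot S\Pi=0$. This says
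$$\Pi\Gamma\Pi\,(2\Pi-\Sigma)+(2\Pi-\Sigma)\,\Pi\Gamma\Pi=0,$$
and hence $\Sigma=2\Pi$. Now (9) gives $\frac d{d\tau}(\Phi^T\Gamma^{-1}\Phi)=2\Phi^T(I-\Pi)\Phi$.

Along a further subsequence, $S(t)^{-1}/\operatorname{Tr}(\Gamma S(a)^{-1})$ converges uniformly to $\varrho=\Phi^{-T}\varrho(0)\Phi^{-1}$. Then $\ell(t)-\ell(a)$ converges to $\log\operatorname{Tr}(\Gamma\varrho)$. Since $\operatorname{Tr}(\Gamma\varrho)=\operatorname{Tr}[(\Phi^T\Gamma^{-1}\Phi)^{-1}\varrho(0)]$,
$$\frac d{d\tau}\operatorname{Tr}(\Gamma\varrho)=-2\operatorname{Tr}\big[(I-\Pi)\Gamma\varrho\Gamma\big]\le0 .$$

Suppose $S(\tau)\ne2I$. Let $x$ be a limit of unit eigenvectors for the smallest eigenvalue of the approximating matrices $S(t)$. Then $\Pi x=0$ and $\varrho\succeq\lambda_{\max}(\varrho)xx^T$. The derivative is therefore at most
$$-2\lambda_{\max}(\varrho)(x^T\Gamma x)^2\le-c_0\operatorname{Tr}(\Gamma\varrho),$$
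with $c_0$ depending only on $n$ and $\Lambda$.

If $S(\tau)$ never equals $2I$, we obtain $\ell(b)\le\ell(a)-c_0\eta(b-a)+o(1)$. Otherwise $\ell=o(1)$ at some time, and monotonicity of the limit gives $\ell(b)\le o(1)$. Both cases contradict the choice of the sequence. ∎

## 5 Preventing Overshoot

An unstable component can remain very small for a long time, and $S$ would keep growing meanwhile. We exclude this by comparing two orders which differ in one transposition.

Let $m=\lceil r^4/\eta\rceil$. Let $\mathcal B_a$ be the event that
$$\mathcal E\le r^2\ \text{on }[a,a+m),\qquad\Psi(a)\ge r^2/4,\qquad\sum_{[a,a+m)}|\zeta|^2\le r^3 .$$

**Lemma 5** *There is $\gamma>0$, depending only on $n,\Lambda,r$, such that $\Pr(\mathcal B_a)\le e^{-3\gamma/\eta}$ for all $a\ge1/\eta$.*

*Proof.* On $\mathcal B_a$, the bound on $\Psi(a)$ gives $\lambda_{\max}(S(a))\ge2-\alpha+cr$. By (7), $S$ changes by $O(r^3)$ on $[a,a+m)$. So $\lambda_{\max}(S)\ge2+c_2r$ there, for a constant $c_2>0$. By (6), $\sum|V|^2\le Cr^2$.

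**Step 1: most times are calm.** Put $j_1=\lceil(\log\eta)^2\rceil$, and call $t$ *calm* if
$$|V(t+j)|^2\le r^{-3}\eta(1+j)\qquad(0\le j\le j_1).$$
A time $t'$ violates this bound for at most $r^3|V(t')|^2/\eta$ values of $t$. Hence on $\mathcal B_a$, at most $Cr^5/\eta+j_1\le C'rm$ times in $[a,a+m)$ are not calm.

**Step 2: at a calm time, the unstable column is of size $\delta\eta$.** For a time $t$, put $\bar Y=Y(t)$ and $K=\bar Y^T\bar Y$. Let $s$ be the largest eigenvalue of $K$, with unit eigenvector $p$. Put $h=H_1\bar Yp=O(\delta)$ and $y=Vp$.

Suppose that $t$ is calm, $\mathcal E(t)\le r^2$ and $s\ge2+c_2r$. During the next $j_1$ steps, $Y-\bar Y=O(r^{-3}\eta j_1^2)$. Since $H^TX=Y+H_1^TV$, (4) gives
$$V^+=V-ww^TV\big(K+V^TH_1\bar Y+\bar Y^TH_1^TV\big)+H_1\bar Y(\eta I-\zeta\zeta^T)+O(\eta^{5/4}). \tag{15}$$
From now on $w$ is the exact vector $w_i$ of the sample presented. This replacement is absorbed by the error term. In particular,
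$$y^+=(I-sww^T)y+O\big(r^{-3}\delta\eta(1+j)\big).$$

For small $\delta$ we have $|(I-sww^T)x|^2\ge|x|^2+cr(w^Tx)^2$. Along the iteration $x\mapsto(I-sww^T)x$ in $\operatorname{range}W$, the sum of $(w^Tx)^2$ over an epoch is at least $c$ times the initial $|x|^2$, by the argument for (6). Therefore any $j$ consecutive factors satisfy
$$\Big|\prod(I-sww^T)\,x\Big|\ge c\,e^{crj}|x|\qquad(x\in\operatorname{range}W). \tag{16}$$

Solve for $y$ backward from time $t+j_1$. For $j\le j_1/2$, this gives $|y(t+j)|\le Cr^{-5}\delta\eta(1+j)$, the terminal contribution being smaller than any power of $\eta$. With $j_0=\lceil r^{-2}\rceil$, we conclude that
$$|V(t+j)|^2\le r^{-3}\eta(1+j),\qquad|y(t+j)|\le r^{-6}\delta\eta(1+j)\qquad(0\le j\le j_0). \tag{17}$$
Call $t$ *trapped* if $\mathcal E(t)\le r^2$, $s\ge2+c_2r$ and (17) hold. On $\mathcal B_a$, all but $O(rm)$ times in $[a,a+m)$ are trapped.

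**Step 3: a transposition breaks the trap.** Let an epoch begin at $t$, and condition on the past. Assume $\mathcal E(t)\le r^2$ and $s\ge2+c_2r$. Put $b_i=w_i^Th=w_i^TH\bar Yp$, and note that $|H\bar Yp|\ge c$. By (c), there are two samples of different classes, say 1 and 2, with $|b_1^2-b_2^2|\ge c\delta^2$. Indeed, if the two extremes in (c) belong to one class, compare them with a sample of another class.

Consider two continuations which begin with $1,2$ and with $2,1$, and agree afterward. Suppose that $t$ is trapped in both. The expansion (15) holds under (17) and reduces to
$$V^+=V-ww^TVK+O_r(\eta),$$
$$y^+=(I-sww^T)y+\eta h-ww^TVV^Th+O(\eta^{5/4}). \tag{18}$$
The constants in $O_r$ may also depend on $r$.

Put $\varphi=w_1^TV(t)KV(t)^Tw_2$, which is symmetric in the two samples. Apply (18) twice and use $|w_1^Tw_2|\le\delta$. In the order $1,2$, the value $y(t+2)$ is a symmetric expression plus $(\varphi b_1-s\eta b_2)w_2+O_r(\delta^2\eta)$. Thus the two values of $y(t+2)$ differ by
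$$(s\eta b_1-\varphi b_2)w_1-(s\eta b_2-\varphi b_1)w_2+O_r(\delta^2\eta).$$
In the inner product of the main term with $h$, the unknown $\varphi$ cancels and $s\eta(b_1^2-b_2^2)$ remains. Since $h=O(\delta)$, the difference has norm at least $c\delta\eta$.

The two values of $V(t+2)$ differ by $O_r(\delta\sqrt\eta)$, again because $|w_1^Tw_2|\le\delta$. A bound of this form persists until $t+j_0$. During this time, the forcing terms in (18) therefore differ by $O_r(\delta^2\eta)$. By (16), the two values of $y(t+j_0)$ differ by at least
$$c\,e^{c/r}\delta\eta-O_r(\delta^2\eta).$$
For small $r$ and then small $\delta$, this contradicts (17). So the conditional probability that $t$ is not trapped is at least $n^{-2}$.

**Step 4: repetition.** Divide the epoch starts in $[a,a+m)$ into $j_0$ groups by their epoch number modulo $j_0$. Within a group, whether one start is trapped is decided before the next start. By the Azuma–Hoeffding inequality, except with probability $j_0e^{-cm/j_0}$, a fraction at least $1/(2n^2)$ of every group is not trapped. For small $r$, Step 2 shows that this is impossible on $\mathcal B_a$. ∎

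## 6 Proofs of the Main Results

### 6.1 Leaving the origin

For fixed $\tau$, the flow satisfies $A(\tau)/\sigma\to e^{\tau B}A_0$ as $\sigma\to0$. The limit is a constant matrix plus $HQ_\tau$, where
$$Q_\tau=e^{\tau H^TH}(H^TH)^{-1}H^TA_0 .$$
Since $H^TA_0$ is invertible, $Q_\tau^{-1}\to0$. Hence the matrix $E$ associated with $e^{\tau B}A_0$ tends to $H_1\Gamma^{-1}=O(\delta)$. Choose $\tau_1\ge1$ large and then $\sigma$ small, so that the flow has $H_0^TA$ invertible and $|E|\le r/4$ at $\tau_1$.

On bounded sets, an epoch of (2) ending at step $t$ is an Euler step of length $n\eta$ for (1), with error at most a constant times $\eta^2+\eta/t$. By Gronwall's inequality, $A(\lceil\tau/\eta\rceil)$ converges to the flow on bounded intervals as $\eta\to0$, uniformly in the orders. So at $t_0=\lceil\tau_1/\eta\rceil$ we have $\mathcal E\le r^2/4$, and $S(t_0)/\eta$ has a positive definite limit.

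Let $t_*$ be the first time after $t_0$ with $\mathcal E>r^2$. Until $t_*$, (10) shows that $\operatorname{Tr}(\Gamma^{-1}S)$ grows by a factor at most $1+C\eta$ per step. Hence $S\preceq I$ and $\Psi=0$ until $\min(t_*,t_1)$, where $t_1=\lfloor c\,\eta^{-1}\log(1/\eta)\rfloor$.

In this range, the summand of (11) is negative whenever $\mathcal E>r^2/4$. Applying (11) from the last time with $\mathcal E\le r^2/4$, we get $\mathcal E\le r^2/2$. Therefore $t_*>t_1$ for every sequence of orders.

### 6.2 Proof of Theorem 1

On $[t_0,t_1]$ we have $S\preceq I$. So (12) gives $\sum|\zeta|^2=O(r^2)$ on each interval of at most $\tau_0/\eta$ steps. Use (14) and Gronwall's inequality, and let $\eta\to0$. The flow then satisfies $|E|\le r$ and
$$H_0^TA(\tau+\tau')=\big(e^{\tau'\Gamma}+O(r^2)\big)H_0^TA(\tau)\qquad(\tau\ge\tau_1,\ 0\le\tau'\le\tau_0).$$
Since $H^TA=TH_0^TA$, the eigenvalues of $J_B$ are comparable to the squared singular values of $H_0^TA$. For $\tau'=\tau_0$ and small $r$, each factor has smallest singular value at least $1+c$. This proves the first claim.

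Let $\lambda_1>\lambda_2$ be the two largest eigenvalues of $\Gamma$. Under the gap assumption, the factors with $\tau'=\tau_0$ preserve the cone of half-angle $\pi/4$ about the top eigenvector. In this cone they multiply the top coordinate by at least $e^{\tau_0\lambda_1}-O(r^2)$. Their second exterior powers have operator norm at most $e^{\tau_0(\lambda_1+\lambda_2)}+O(r^2)$.

For any matrix, the ratio of the second singular value to the first is the norm of the second exterior power divided by the squared operator norm. For small $r$, this ratio therefore decays exponentially. ∎

### 6.3 Proof of Theorem 2

Iterating Lemma 4 gives, for $t_0\le t\le t_*$,
$$\ell(t)\le\max\Big\{\ell(t_0)-\frac{c_0}2\eta(t-t_0),\,0\Big\}+o(1). \tag{19}$$
Here $\ell(t_0)-\log(1/\eta)$ stays bounded as $\eta\to0$. In particular, $\lambda_{\min}(S)\ge\eta^{1-c}$ on $[t_1,t_*]$.

By Lemma 5, with probability at least $1-e^{-\gamma/\eta}$, no event $\mathcal B_a$ with $t_0\le a\le2e^{\gamma/\eta}$ occurs. Assume this, and suppose that $t_*\le2e^{\gamma/\eta}$. Let $a\ge t_1$ be the last time before $t_*$ with $\mathcal E\le r^2/2$. Every block of $2m$ steps inside $(a,t_*)$ has $\sum|\zeta|^2>r^3$, for one of two reasons:

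- If $\Psi\ge r^2/4$ at a time $t$ in its first half, this holds because $\mathcal B_t$ does not occur.
- Otherwise $|E|^2\ge r^2/8$ on the first half. Then $\sum|V|^2\ge m\eta^{1-c}r^2/8$, which tends to infinity as $\eta\to0$, and (6) applies.

Each block thus contributes at most $-\frac12r^{9/2}+Cr^5<0$ to the sum in (11). The leftover steps contribute $O(r^5)$. Hence $\mathcal E(t_*)\le r^2/2+Cr^4<r^2$, a contradiction. So $\mathcal E\le r^2$ until time $2e^{\gamma/\eta}$.

For $t\ge C\eta^{-1}\log(1/\eta)$, (19) gives $\ell\le o(1)$. Together with $S^{-1}\succeq(2+C_2r)^{-1}I$, this forces $S=2I+o(1)$. Thus $Y/\sqrt2$ is within $o(1)$ of an orthogonal matrix. Apart from a fixed matrix multiplied by $\sqrt\eta$,
$$\frac{\sqrt\eta}2A=(A_*+E)\frac Y{\sqrt2}.$$
This proves (3) for small $r$.

Finally, sum (10) over $\lceil1/\eta\rceil$ steps to get $\sum|f|^2=2L+o(1)$. The last claim follows from $|f|^2=(2+o(1))|\zeta|^2=(1+o(1))\,\eta|z|^2$. ∎

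### 6.4 Proof of Corollary 1

Since $A_*^Tw_i=0$, each centered sample of class $k$ is mapped to $y^k=A_*^Tv^k$. From $\sum_ky^k=0$ and $A_*^TBA_*=I$, the Gram matrix of the $y^k$ is $MI-\mathbf 1\mathbf 1^T$. So they form a regular simplex.

The function $\big(1+y^{kT}A_*^T(x-\bar x)\big)/M$ interpolates the indicator of class $k$. Its gradient lies in the span of the centered data, so it equals $g_k$.

With exact means, the nearest-mean rule maximizes $v^{kT}AA^T(x-\bar x)-\frac12v^{kT}AA^Tv^k$. For $A=A_*$, this is $Mg_k(x)$ plus a constant independent of $k$. By (3), $\frac\eta4A(t)A(t)^T=A_*A_*^T+O(\varepsilon)$, and the running means are exact up to $O(\eta)$. The rescaled scores therefore change by $O(\varepsilon)(1+|x-\bar x|)$. ∎

## 7 Conclusion

For regular samples with $M-1$ features, online LDA started near the origin separates from its potential flow. The flow diverges. The reshuffled algorithm, with high probability and for exponentially many steps, holds $J_B$ near $(4/\eta)I$ and approximates the maximal data piling classifier. In this regime the learning coefficient prevents the divergence for which [1] introduced regularization.

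Some questions remain. Our value of $\delta_0$ is not explicit, and the accuracy in (3) requires a small $\delta$ as well as a small $\eta$. We do not know what happens after time $e^{\gamma/\eta}$, or when $L<M-1$. The proof also does not cover strongly correlated data, such as the face images used in [1].
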